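\documentclass{amsart}
\usepackage{amsmath,amsfonts,natbib}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[The Kantorovich-Rubinstein metric by one swap]{A one-swap proof of the
formula for the phylogenetic Kantorovich-Rubinstein metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Microbial communities are often compared by representing each one as a
probability distribution on a phylogenetic tree. Evans and Matsen showed that the
Kantorovich-Rubinstein (KR) distance between two such distributions is the
integral over the tree of the absolute difference of their subtree masses, and
thereby identified it with {\em weighted UniFrac}. We give a short proof that
starts from the definition and treats all Borel distributions at once. We take
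two independent copies of an arbitrary coupling and swap their destinations if
they travel through some part of the tree in opposite directions. Computing the
expected saving and applying the Cauchy--Schwarz inequality gives the formula.
The proof uses no duality, compactness, discretization or induction.
\end{abstract}

\maketitle

\section{Introduction}
\label{S:intro}

The reads in an environmental DNA sample can be placed on a reference
phylogenetic tree, so that the sample becomes a probability distribution on the
tree. This distribution is discrete if each read is given a single location, but
it may have a density if the uncertainty in the locations is retained.
\citet{EM} proposed comparing such distributions with the Kantorovich-Rubinstein
(KR) metric, and their main theorem is a closed formula for that metric. We give
an elementary proof of it.

The theorem is stated in Subsection~\ref{SS:statement}. We recall the existing
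proofs in Subsection~\ref{SS:earlier} and outline the new one in
Subsection~\ref{SS:overview}.

\subsection{The KR metric and weighted UniFrac}
\label{SS:statement}

Let $T$ be a finite tree with branch lengths, regarded as a metric space that
includes the interior points of its branches. Denote the path distance by $d$ and
the arc joining $x$ to $y$ by $[x,y]$. The {\em length measure} $\lambda$ is
Lebesgue measure on each branch, so that $\lambda([x,y])=d(x,y)$. Choose any root
$\rho\in T$ and let
\[
\tau(u):=\{x\in T: u\in[\rho,x]\}
\]
be the subtree below $u$.

A {\em coupling} of Borel probability distributions $P$ and $Q$ on $T$ is a pair
$(X,Y)$ of random points with respective distributions $P$ and $Q$. Its
{\em cost} is $\bE[d(X,Y)]$, and the KR distance $Z(P,Q)$ is the infimum of the
costs of all couplings. The theorem \citep[equation (5)]{EM} asserts that
{\em for all Borel probability distributions $P$ and $Q$ on $T$,}
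\begin{equation}
\label{eq:main}
Z(P,Q)=\int_T \bigl|P(\tau(u))-Q(\tau(u))\bigr|\,\lambda(du).
\end{equation}

For example, suppose that $\rho$ is a vertex and that $P$ and $Q$ are the
empirical distributions of $m$ and $n$ reads located at leaves. If branch $i$ has
length $\ell_i$, and the two samples have $A_i$ and $B_i$ reads below it, then
the integrand equals $|A_i/m-B_i/n|$ inside that branch. Thus \eqref{eq:main}
gives $Z(P,Q)=\sum_i\ell_i|A_i/m-B_i/n|$, the weighted UniFrac distance of
\citet{LHKK}.

\subsection{Existing proofs}
\label{SS:earlier}

It is easy to see that no coupling costs less than the integral in
\eqref{eq:main}. The work lies in the opposite inequality, which has been reached
along two routes.

The first is duality. \citet{EM} invoke the Kantorovich-Rubinstein duality
theorem and the representation of a Lipschitz function as the integral of its
derivative. Given these two theorems, a brief calculation finishes the proof.
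The first proof of \citet{MPV}, which covers complete separable real trees, rests
on duality together with the description of the Lipschitz-free space of a tree by
\citet{Godard}. \citet{MP} give a related treatment of distributions on the
vertices.

The second route is to solve a finite problem. For distributions on the leaves
the formula goes back at least to \citet{Charikar}; see \citet{MPV} for the
history. For distributions on the vertices, \citet{MPV} and \citet{BF} construct
optimal couplings by algorithms, and \citet[Appendix B]{Lalani} treats matchings
of finite sets. \citet{SV} give a short proof by flows for the transportation
cost norm on the vertices. A plan in their sense is only required to have the
right difference of marginals, and a separate theorem shows that this relaxation
does not lower the cost. To pass from any of these finite results to
\eqref{eq:main}, one must also approximate $P$ and $Q$ by discrete distributions
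and show that both sides converge.

\subsection{Overview of results}
\label{SS:overview}

Write $Z$ and $U$ for the left and right sides of \eqref{eq:main}. We show in
Section~\ref{sec:proof} that the cost $C$ of {\em every} coupling satisfies
\begin{equation}
\label{eq:key}
(C-U)^2\le 2\lambda(T)\,(C-Z).
\end{equation}
Letting $C$ approach its infimum $Z$ gives $Z=U$. The proof of \eqref{eq:key}
involves only four points of the tree at a time, and the only outside results it
uses are Fubini's theorem and the Cauchy--Schwarz inequality. We never construct
an optimal coupling, nor do we need to know that one exists.

In Section~\ref{sec:discussion} we describe where the ingredients come from, and
we check that a change in the last step extends the proof to real trees.

\section{The formula for the Kantorovich-Rubinstein metric}
\label{sec:proof}

We use two facts about trees. First, the symmetric difference of $[\rho,x]$ and
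$[\rho,y]$ is $[x,y]$ with one point removed, and so
\begin{equation}
\label{eq:cut}
d(x,y)=\int_T\bigl|\ind_{\tau(u)}(x)-\ind_{\tau(u)}(y)\bigr|\,\lambda(du).
\end{equation}
Second, {\em if $\tau(u)$ and $\tau(v)$ meet, then they are nested}. Indeed, if
$x$ belongs to both, then $u$ and $v$ lie on $[\rho,x]$, and the one nearer to
$\rho$ has the larger subtree. Note also that $x\in\tau(u)$ is equivalent to the
closed condition $d(\rho,u)+d(u,x)=d(\rho,x)$, so the integrands below are
jointly measurable.

Think of a pair $(x,y)$ as a trip from $x$ to $y$. Say that the trip {\em exits}
$\tau(u)$ if $x\in\tau(u)$ and $y\notin\tau(u)$, and that it {\em enters}
$\tau(u)$ if $x\notin\tau(u)$ and $y\in\tau(u)$.

\medskip
\noindent{\em The cost of a coupling.}
Let $(X,Y)$ be any coupling of $P$ and $Q$, with cost $C$. Let $a(u)$ and $b(u)$
be the probabilities that it exits and enters $\tau(u)$, respectively. Then
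$a(u)-b(u)=P(\tau(u))-Q(\tau(u))$, so $U=\int_T|a-b|\,d\lambda$. By
\eqref{eq:cut} and Fubini's theorem, $C=\int_T(a+b)\,d\lambda$. Hence
\begin{equation}
\label{eq:excess}
C-U=2\int_T\min(a,b)\,d\lambda.
\end{equation}

\medskip
\noindent{\em Swapping two destinations.}
Given trips $(x,y)$ and $(x',y')$, let $W$ be the set of $u$ such that one trip
exits $\tau(u)$ and the other enters it. We claim that if $W$ is nonempty, then
\begin{equation}
\label{eq:swap}
d(x,y')+d(x',y)-d(x,y)-d(x',y')=-2\lambda(W).
\end{equation}
Since $|s-t|=s+t-2st$ for $s,t\in\{0,1\}$, it follows from \eqref{eq:cut} that
the left side is $2\int_T h\,d\lambda$, where
\[
h(u):=\bigl(\ind_{\tau(u)}(x)-\ind_{\tau(u)}(x')\bigr)
      \bigl(\ind_{\tau(u)}(y)-\ind_{\tau(u)}(y')\bigr).
\]
Now $h(u)=-1$ if and only if the entries of the list $x,y,x',y'$ that lie in
$\tau(u)$ are exactly $x,y'$ or exactly $x',y$; that is, if and only if
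$u\in W$. Similarly, $h(v)=+1$ if and only if those in $\tau(v)$ are exactly
$x,y$ or exactly $x',y'$. If both values occurred, then $\tau(u)$ and $\tau(v)$
would contain two entries each and share just one, so they would meet without
being nested. Thus $h=-\ind_W$ when $W$ is nonempty, which proves
\eqref{eq:swap}.

\medskip
\noindent{\em Swapping with an independent copy.}
Let $(X',Y')$ be an independent copy of $(X,Y)$. Form the set $W$ for these two
random trips and let $S$ be the event $\{\lambda(W)>0\}$. Put $Y^*:=Y'$ on $S$
and $Y^*:=Y$ otherwise. Interchanging the two trips changes neither their joint
distribution nor the event $S$. Therefore
$\bP(\{Y'\in B\}\cap S)=\bP(\{Y\in B\}\cap S)$ for all Borel sets $B$, and so
$(X,Y^*)$ is again a coupling of $P$ and $Q$. By the same symmetry and
\eqref{eq:swap},
\[
\begin{split}
\bE[d(X,Y^*)]-C
&=\tfrac12\,\bE\bigl[\bigl(d(X,Y')+d(X',Y)-d(X,Y)-d(X',Y')\bigr)\ind_S\bigr]\\
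&=-\bE[\lambda(W)].
\end{split}
\]
The new coupling costs at least $Z$, and $\bP\{u\in W\}=2a(u)b(u)$ by
independence. Hence
\begin{equation}
\label{eq:saving}
C-Z\ge\bE[\lambda(W)]=2\int_T ab\,d\lambda.
\end{equation}

Because $\min(a,b)^2\le ab$, the Cauchy--Schwarz inequality combined with
\eqref{eq:excess} and \eqref{eq:saving} gives
\[
(C-U)^2=4\left(\int_T\min(a,b)\,d\lambda\right)^2
\le4\lambda(T)\int_T ab\,d\lambda\le2\lambda(T)\,(C-Z).
\]
This is \eqref{eq:key}. By the definition of $Z$, we may take $C$ arbitrarily
close to $Z$. So $(Z-U)^2\le0$, and \eqref{eq:main} is proved. \qed

\begin{remark}
Duality on a tree is now a consequence. Take the function used by \citet{EM},
namely $f(x):=\int_{[\rho,x]}g\,d\lambda$, where $g(u)$ is the sign of
$P(\tau(u))-Q(\tau(u))$. It is $1$-Lipschitz by \eqref{eq:cut}, and Fubini's
theorem gives $\int f\,dP-\int f\,dQ=U=Z$. No $1$-Lipschitz function gives a
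larger value, since for any such function this difference is at most the cost of
every coupling.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{Related arguments}

\subsubsection{Counting crossings}
The calculation leading to \eqref{eq:excess} is the standard proof of the easy
inequality $Z\ge U$. See \citet{Vallender} for the line, and
\citet[Appendix B]{Lalani} for a version on trees in which $a$ and $b$ count
matched pairs. On the line one finishes by observing that the quantile coupling
makes $\min(a,b)$ vanish. The swap takes the place of that construction here.

\subsubsection{Uncrossing}
Improving a transport plan by exchanging destinations is a classical idea. It
underlies the cyclical monotonicity of optimal plans \citep{GM}. On trees,
\citet{BK} call two geodesics {\em antagonist} if they traverse a segment in
opposite directions. In a study of the quadratic cost, they relate the absence of
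such pairs to cyclical monotonicity and to the flow through each edge, and their
work is the closest in spirit to ours. One can also prove \eqref{eq:main} along
such lines, by obtaining an optimal coupling from weak compactness, proving that
its support is cyclically monotone, and deducing that $ab=0$ almost everywhere.
Inequality \eqref{eq:saving} holds for all couplings, so it makes both the
existence theorem and the monotonicity theorem unnecessary.

\subsubsection{Random swaps and independent copies}
Pairwise swaps are also used to compute transport plans numerically
\citep{Puccetti,SG,JLQY}, although for general costs they can stall at a plan
that is not optimal. On the line, the product $h$ evaluated at two independent
copies appears in the usual proof of Hoeffding's covariance identity
\citep{Lehmann}. Our contribution is the observation that on a tree the expected
saving from one such swap is exactly $2\int_T ab\,d\lambda$, and that this alone
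forces \eqref{eq:main}. We do not know of an earlier appearance of this argument
or of \eqref{eq:key}.

\subsection{Trees of infinite length}

The same argument recovers the extension of \eqref{eq:main} due to \citet{MPV}.
Let $T$ be a separable {\em real tree}, that is, a separable metric space in
which any two points are joined by a unique arc and this arc is isometric to an
interval. Let $\lambda$ be its length measure, a $\sigma$-finite Borel measure
with $\lambda([x,y])=d(x,y)$. Suppose that $d(\rho,\cdot)$ is integrable with
respect to both $P$ and $Q$.

All couplings then have finite cost, and the proofs of \eqref{eq:excess} and
\eqref{eq:saving} are unchanged. Only the Cauchy--Schwarz step required
$\lambda(T)<\infty$. To replace it, put $p(u):=P(\tau(u))$ and note that
$a\le p$ and $\int_Tp\,d\lambda=\int_Td(\rho,x)\,P(dx)<\infty$. For
$\varepsilon>0$ we have
\[
\min(a,b)\le\min(p,\varepsilon)+\frac{ab}{\varepsilon},
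\]
because the first term on the right suffices where $\min(a,b)\le\varepsilon$ and
the second suffices elsewhere. Thus
\[
0\le C-U\le2\int_T\min(p,\varepsilon)\,d\lambda+\frac{C-Z}{\varepsilon}.
\]
Let $C$ approach $Z$, and then let $\varepsilon\downarrow0$. The integral tends
to zero by dominated convergence, and so $Z=U$.

\section{Conclusion}

A coupling on a tree costs more than the weighted UniFrac integral only because
it sends mass in both directions past some points. Two independent trips drawn
from the coupling detect this two-way traffic, and swapping their destinations
saves an amount that can be computed exactly. A nearly optimal coupling has
almost nothing left to save, so its cost is close to the integral. This gives the
theorem of Evans and Matsen by a single argument for point placements, spread
placements and all other Borel distributions.

\end{document}
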